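# The Number of Outer Iterations of Working Set Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Working set algorithms fit $\ell_1$-regularized models by solving subproblems on a growing set of features. Between two subproblems, they make a pass over the whole design to choose new features. Few passes are needed in practice, which existing linear convergence guarantees do not explain. We determine their number for $p$ independent Gaussian features. For the Lasso and sparse logistic regression with penalty $\lambda$, adding the features whose dual constraint is violated *or nearly violated* gives the exact solution after $\log^* p-\log^*\lambda+O(1)$ passes, where $\log^*$ is the iterated logarithm. Up to the additive constant, no algorithm that leaves a fixed fraction of the columns unread does better. The nearly violated constraints are essential: on a pure noise Lasso, adding exactly the violated ones takes $\log\log p/\log(3/2)+O(1)$ passes.

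## 1 Introduction

The Lasso (Tibshirani, 1996) and its extensions to generalized linear models (GLMs) select few features, and their fastest solvers rely on this. They optimize over a *working set*, correlate the resulting residual with all the features, enlarge the set, and repeat. Only the correlation step touches the full design, so the number of these rounds governs the cost when the data are distributed or stored on disk. Two kinds of policies are in use:

- *violation-based* policies add features that fail the optimality conditions (Roth and Fischer, 2008; Friedman et al., 2010; Tibshirani et al., 2012),
- *distance-based* policies rank features by the slack of their dual constraint, and also admit some whose constraint still holds (Johnson and Guestrin, 2015; Massias et al., 2018, 2020).

How many rounds are needed, and whether the second kind is provably better, has remained unclear. Johnson and Guestrin (2015, 2018) point out that working sets are mostly designed by heuristics. Their sets shrink the duality gap by a fixed factor, which gives $O(\log(1/\epsilon))$ rounds for accuracy $\epsilon$. Zhao et al. (2018) obtain linear convergence under sparse eigenvalue conditions. For an exact solution with $n$ samples, the method of Clarkson (1995) uses $O(n\log p)$ rounds, and active set methods that also delete features can need exponentially many (Disser and Mosis, 2026). When $n$, $p$ and the support size are proportional, we know of no sublogarithmic upper bound, and of no lower bound covering all policies.

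In this paper, we answer both questions for Gaussian designs. We show that:

- a distance-based policy stops at the exact solution after $\log^*p-\log^*\lambda+O(1)$ rounds, with no sparsity or minimal signal condition,
- this is optimal up to the additive constant, even among algorithms allowed $\sqrt p$ matrix-vector products per round,
- adding exactly the violators takes $\log\log p/\log(3/2)+O(1)$ rounds on a model covered by the first result.

Several ingredients are borrowed. The policy is a variant, without pruning, of the dual ranking used for GLMs by Massias et al. (2020). The control of dual distances by objective gaps underlies Gap Safe screening (Ndiaye et al., 2017). Independence between a restricted solution and the excluded columns is used by Wainwright (2009), and by Sharma (2026) for the Lasso path. Our lower bounds use Gaussian conditioning (Bolthausen, 2014; Bayati and Montanari, 2011). Rates of the same form occur elsewhere: $\log^*$ rounds in best arm identification (Agarwal et al., 2017), and order $3/2$ for alternating minimization with fresh samples (Ghosh and Ramchandran, 2020; Chandrasekher et al., 2023).

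Section 2 proves the upper bound under a tail assumption. We check this assumption for the Lasso in Section 3 and for logistic regression in Section 4. Section 5 contains the lower bounds.

**Notation.** We write $[p]=\{1,\dots,p\}$. The design $X\in\mathbb R^{n\times p}$ has columns $x_j$. The matrix $X_{\mathcal W}$ keeps the columns in $\mathcal W$, and $X_{-j}$ omits the $j$-th. The Euclidean and spectral norms are both written $\|\cdot\|$, and $\Pi_U$ is the orthogonal projection on $U$. Positive and negative parts are $a_+,a_-\ge0$. Entrywise soft-thresholding at level $h$ is $\mathrm{ST}(\cdot,h)$, and $Q$ is the standard Gaussian upper tail.

For $x>0$, $\log^*x$ is the number of natural logarithms needed to bring $x$ to at most 1. It is nondecreasing and satisfies $\log^*e^x=1+\log^*x$. We set
$$\ell=(\log^*p-\log^*\lambda)_+ .$$
Unless stated otherwise, constants $c,C>0$ depend only on the parameters $K$, $B$, $\eta$ introduced below. Symmetrization, contraction, and the Gaussian and bounded difference concentration inequalities can be found in Boucheron et al. (2013).

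## 2 Working sets, dual iterates and the iterated logarithm

**Definition 1 (Sparse GLM and its subproblems).** For $\lambda>0$, we minimize
$$\mathcal P(\beta)=F(X\beta)+\lambda\|\beta\|_1,\qquad F(z)=\sum_{i=1}^nf_i(z_i),$$
where $f_i\ge0$ is determined by the response $y_i$, is convex, and has a 1-Lipschitz derivative. For $\mathcal W\subset[p]$, $\mathcal P_{\mathcal W}$ is the minimum over vectors supported on $\mathcal W$. A minimizer $\beta$ has *residual* $r=-\nabla F(X\beta)$ and *violations* $v_j=(|x_j^\top r|-\lambda)_+$. For $\mathcal W=[p]$ we write $\hat\beta$ and $\hat r$.

The optimality conditions on $\mathcal W$ give
$$|x_j^\top r|\le\lambda\quad(j\in\mathcal W),\qquad r^\top X\beta=\lambda\|\beta\|_1. \tag{1}$$

**Proposition 2.** Let $\mathcal W\subset\mathcal W'$ have minimizers $\beta,\beta'$ and residuals $r,r'$, and let $v$ be the violations of $r$. Then
$$\tfrac12\|r-r'\|^2\le\mathcal P_{\mathcal W}-\mathcal P_{\mathcal W'}\le\sum_jv_j|\beta'_j|,\qquad\|r\|^2\le2F(0).$$

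*Proof.* Smoothness and convexity give $F(X\beta)\ge F(X\beta')-r'^\top X(\beta-\beta')+\frac12\|r-r'\|^2$. By (1), $r'^\top X\beta'=\lambda\|\beta'\|_1$ and $r'^\top X\beta\le\lambda\|\beta\|_1$, which yields the first inequality. For the second,
$$F(X\beta')\ge F(X\beta)-r^\top X(\beta'-\beta)\ge\mathcal P_{\mathcal W}-\sum_j(\lambda+v_j)|\beta'_j|.$$
Finally, $F$ is nonnegative and 1-smooth, so $\|r\|^2\le2F(X\beta)\le2F(0)$. ∎

In particular, the residual of a subproblem is unique, and $v=0$ certifies that $\beta$ solves the full problem.

> **Algorithm 1 (Working sets with a margin).**
> Parameters: margin $\eta\in[0,1/4]$, initial threshold $\omega\ge(1-\eta)\lambda$, cap $b:\mathbb N\to\{1,2,\dots,\infty\}$.
>
> Set $\mathcal W^{(0)}=\emptyset$, $r^{(0)}=-\nabla F(0)$ and $\mathcal W^{(1)}=\{j:|x_j^\top r^{(0)}|>\omega\}$. For $t=1,2,\dots$:
> 1. Solve the subproblem on $\mathcal W^{(t)}$, obtaining $\beta^{(t)}$ and $r^{(t)}$.
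> 2. Compute $X^\top r^{(t)}$ and the violations $v^{(t)}$. If $v^{(t)}=0$, set $T=t$ and return $\beta^{(t)}$.
> 3. Call $j\notin\mathcal W^{(t)}$ a *candidate* if $|x_j^\top r^{(t)}|>(1-\eta)\lambda$. Form $\mathcal W^{(t+1)}$ by adding the $b(|\mathcal W^{(t)}|)$ candidates with largest $|x_j^\top r^{(t)}|$, or all of them if there are fewer. Break ties by index.

A round is *saturated* if it adds exactly $b(|\mathcal W^{(t)}|)$ features. Let $S$ count the saturated rounds before $T$. Without a cap ($b\equiv\infty$), $S=0$. With geometric growth, $b(w)=\max(b_0,w)$ for some $b_0\le p$, we have $S\le1+\log_2(p/b_0)$.

For the analysis, we define the iterates for all $t$ by ignoring the stopping test, and we set $\delta^{(t)}=r^{(t+1)}-r^{(t)}$. Until Section 5.2, $\eta>0$.

**Lemma 3.** If $j\notin\mathcal W^{(t)}$, then the run with feature $j$ deleted has the same working sets and residuals up to index $t$.

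*Proof.* The first working sets agree. Equal working sets give equal residuals, hence the same candidates except possibly $j$. Removing a feature that is not selected leaves the selection unchanged. The claim follows by induction. ∎

The run without $j$ is a function of $(y,X_{-j})$. We assume that such functions have little correlation with $x_j$.

**Assumption 4.** For some $K\ge1$, we have $\lambda\ge1/K$ and $p\le ne^{K\lambda^2}$. Moreover, for every $j$, every unit vector $u$ that is a function of $(y,X_{-j})$, and every $s\ge K\lambda$,
$$\mathbb P\big(j\notin\mathcal W^{(1)},\ \sqrt n\,|x_j^\top u|>s\big)\le Ke^{-s^2/K}.\tag{2}$$

Let $\mathcal G$ be the event that $F(0)\le Kn$ and some solution satisfies $\|\hat\beta\|\le K\sqrt n$. Let $t_1<t_2<\cdots$ be the unsaturated rounds, and define
$$\kappa=\frac{\eta^2}{16K},\qquad \mathcal E_i(a)=\Big\{\|\delta^{(t_i)}\|^2\le\frac{\kappa n\lambda^2}{a}\Big\}.$$
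To become a violator, an excluded feature must cross the whole margin in one step. After a short step this is exponentially unlikely, so the next step is exponentially shorter.

**Lemma 5.** Under Assumption 4, for $i\ge1$ and $a\ge C\lambda^2$,
$$\mathbb P\big((\mathcal G\cap\mathcal E_i(a))\setminus\mathcal E_{i+1}(e^a)\big)\le e^{-2a},\qquad\mathbb P\big(\mathcal E_i(a),\ v^{(t_i+1)}\ne0\big)\le pe^{-3a}.$$

*Proof.* Write $v=v^{(t_i+1)}$. In the run without $j$, let $u_j$ be the direction of the increment at the $i$-th unsaturated round, or a fixed unit vector if this increment is zero. Put $\zeta_j=\sqrt n|x_j^\top u_j|$.

Suppose $v_j>0$. Then $j\notin\mathcal W^{(t_i+1)}$. Round $t_i$ added every candidate, so $|x_j^\top r^{(t_i)}|\le(1-\eta)\lambda$, and therefore $v_j\le|x_j^\top\delta^{(t_i)}|-\eta\lambda$. Saturation depends only on the working sets, so Lemma 3 gives $\delta^{(t_i)}=\|\delta^{(t_i)}\|u_j$. Hence on $\mathcal E_i(a)$, for all $j$,
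$$v_j\le\lambda\sqrt{\kappa/a}\,\big(\zeta_j-4\sqrt{Ka}\big)_+\mathbf 1\{j\notin\mathcal W^{(1)}\}.$$
For $C$ large, the prefactor is at most 1 and $4\sqrt{Ka}\ge K\lambda$. By (2), $\mathbb P(\mathcal E_i(a),v_j>0)\le Ke^{-16a}$, which gives the second claim. Similarly,
$$\mathbb E\big[\|v\|^2\mathbf 1_{\mathcal E_i(a)}\big]\le p\int_0^\infty2sKe^{-16a-s^2/K}\,ds\le nK^2e^{K\lambda^2-16a}\le ne^{-8a}.$$
By Markov's inequality, $\|v\|^2\le ne^{-6a}$ on $\mathcal E_i(a)$, outside an event of probability $e^{-2a}$. On $\mathcal G$, Proposition 2 and $t_{i+1}\ge t_i+1$ then give
$$\|\delta^{(t_{i+1})}\|^2\le2\big(\mathcal P_{\mathcal W^{(t_i+1)}}-\mathcal P_{[p]}\big)\le2\|v\|\|\hat\beta\|\le2Kne^{-3a}\le\kappa n\lambda^2e^{-a}.\qquad∎$$

**Theorem 6 (Number of rounds).** Under Assumption 4, for every integer $m\ge C$,
$$\mathbb P(\mathcal G,\ T>S+\ell+m+1)\le e^{-c\lambda^2m}.$$

*Proof.* On $\mathcal G$, Proposition 2 gives $\sum_t\|\delta^{(t)}\|^2\le2Kn$. Thus $\mathcal E_i(a_0)$ holds for some $i\le m$, with $a_0=\kappa\lambda^2m/(2K)$.

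Set $a_{k+1}=e^{a_k}$. For $m$ large, Lemma 5 applies to every $a_k$, and $a_0\ge\lambda$. Then $\log^*a_{\ell+1}\ge\ell+1+\log^*\lambda>\log^*p$, so $a_\ell>\log p$.

We apply Lemma 5 along the sequence $(a_k)$, with a union bound over $i\le m$. Outside an event of probability
$$m\sum_{k\ge0}e^{-2a_k}\le2me^{-2a_0}\le e^{-a_0},$$
the event $\mathcal G$ implies that for some $i\le m$,
$$\mathcal E_{i+k}(a_k)\text{ holds for }0\le k\le\ell,\qquad v^{(t_{i+\ell}+1)}=0.\tag{3}$$
In that case at most $m+\ell$ unsaturated rounds precede $T$. ∎

The next result shows that this speed does not come from admitting most features.

**Proposition 7 (Size of the working set).** Let Assumption 4 hold and $b\equiv\infty$. If $x_j\sim\mathcal N(0,I/n)$ is independent of $(y,X_{-j})$, then for every $\tau\ge1/K$,
$$\mathbb P\big(\mathcal G,\ 2F(0)\le\tau^2n,\ j\in\mathcal W^{(T)}\big)\le C\exp\Big(-\frac{(1-2\eta)^2\lambda^2}{2\tau^2}\Big).$$

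*Proof.* Here $t_i=i$. Since $a_{k+1}\ge2a_k$, (3) implies $\sum_{t=m}^{T-1}\|\delta^{(t)}\|\le L\sqrt n$ with $L^2=32K/m$.

In the run without $j$, let $Y$ be the sum of $|x_j^\top\delta^{(t)}|$ over $t=m,m+1,\dots$, continued as long as these increments have total length at most $L\sqrt n$. Given that run, $Y/L$ is at most a convex combination of absolute standard Gaussians. By Jensen's inequality, $\mathbb Ee^{Y^2/(4L^2)}\le\sqrt2$.

Suppose (3) holds and $j\in\mathcal W^{(T)}$. By Lemma 3, either $Y>\eta\lambda$, or the run without $j$ has $|x_j^\top r^{(t)}|>(1-2\eta)\lambda$ for some $0\le t\le m$. All residuals have norm at most $\tau\sqrt n$. The probability is therefore at most
$$2(m+1)e^{-(1-2\eta)^2\lambda^2/(2\tau^2)}+\sqrt2\,e^{-\eta^2\lambda^2m/(128K)}+e^{-a_0}.$$
Take $m$ to be a constant for which the last two exponents are below $-K^2\lambda^2/2$. ∎

For comparison, such a feature violates the optimality conditions of the problem without $j$ with conditional probability $2Q(\lambda/\hat\tau)$, where $\hat\tau\sqrt n$ is the norm of that problem's residual. Every exact method must then include it.

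## 3 The Lasso with a Gaussian design

**Definition 8 (Gaussian setting).** Fix $B\ge2$. The entries of $X$ are i.i.d. $\mathcal N(0,1/n)$, the signal $\beta^*$ is deterministic, and
$$\|\beta^*\|\le B\sqrt n,\qquad\lambda\ge1/B,\qquad p\le ne^{B\lambda^2},\qquad\omega\le B\lambda.$$

This covers every fixed $\lambda>0$ when $p/n$ is bounded. When $p\gg n$, it covers penalties above any fixed multiple of $\sqrt{\log(p/n)}$. The following estimate controls the norm of the solution.

**Lemma 9.** In this setting, let $z_1,\dots,z_N$ be i.i.d. $\mathcal N(0,\Sigma/n)$ in $\mathbb R^p$, with $N\le n$ and $\Sigma\preceq I$. Set $\Phi(\beta)=\sum_i(z_i^\top\beta)_-$. For $\vartheta\in(0,1)$ there is $L=L(\vartheta,B)$ such that, with probability at least $1-e^{-\vartheta^2n/8}$,
$$\Big|\Phi(\beta)-\frac{N\|\Sigma^{1/2}\beta\|}{\sqrt{2\pi n}}\Big|\le\vartheta\sqrt n\|\beta\|+L\lambda\|\beta\|_1\qquad\text{for all }\beta.$$

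*Proof.* The subtracted term is $\mathbb E\Phi(\beta)$. Let $\mathcal K$ be the set where the right side is at most 1, and let $Z$ be the supremum of the left side on $\mathcal K$. By homogeneity it suffices to show $Z\le1$.

Symmetrization and contraction give $\mathbb EZ\le4\,\mathbb E\sup_{\beta\in\mathcal K}g^\top\beta$, with $g\sim\mathcal N(0,I_p)$. For $h>0$,
$$g^\top\beta\le h\|\beta\|_1+\|\mathrm{ST}(g,h)\|\|\beta\|,\qquad\mathbb E\|\mathrm{ST}(g,h)\|^2\le2pe^{-h^2/2}.\tag{4}$$
Take $h=L\lambda/16$, with $L$ so large that $2pe^{-h^2/2}\le(\vartheta/16)^2n$. Then $\mathbb EZ\le1/2$. As a function of the underlying standard Gaussians, $Z$ is $1/(\vartheta\sqrt n)$-Lipschitz, and Gaussian concentration concludes. ∎

**Theorem 10 (Lasso).** In the Gaussian setting, let $F(z)=\frac12\|y-z\|^2$ and $y=X\beta^*+\sigma\xi$, where $\sigma\in[1/B,B]$ and $\xi\sim\mathcal N(0,I_n)$ is independent of $X$. Then Assumption 4 holds for some $K=K(B)$. With probability at least $1-Ce^{-cn}$, $\mathcal G$ holds and $\|\hat r\|\ge c\sqrt n$. Consequently, for $m\ge C$,
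$$\mathbb P(T>S+\ell+m+1)\le e^{-c\lambda^2m}+Ce^{-cn}.$$

*Proof.* Write $\mu=|\beta_j^*|$ and let $s\ge K\lambda$, with $K\ge32B^2$.

*Bound (2) when $\mu\ge s/(8B)$.* Here $\mu\ge4\omega$. Given $x_j$, the variable $x_j^\top y$ is Gaussian with mean $\beta_j^*\|x_j\|^2$ and variance at most $2B^2\|x_j\|^2$. Separating the event $\|x_j\|^2<1/2$ and using $n\ge\mu^2/B^2$,
$$\mathbb P(j\notin\mathcal W^{(1)})\le e^{-n/16}+e^{-\mu^2/(32B^2)}\le2e^{-cs^2}.$$

*Bound (2) when $\mu<s/(8B)$.* Put $\nu^2=\sigma^2+\mu^2/n$ and $g=(\beta_j^*x_j+\sigma\xi)/\nu$, a standard Gaussian vector determined by $(y,X_{-j})$. Given $(y,X_{-j})$, the vector $\sqrt n\,x_j$ is Gaussian with mean $\beta_j^*g/(\nu\sqrt n)$ and covariance at most $I$.

If $\mu=0$, this mean vanishes. Otherwise its norm exceeds $s/2$ only if $\|g\|\ge s\sqrt n/(2B\mu)$. This threshold is at least $\max(4\sqrt n,s/(2B^2))$, so the event has probability at most $e^{-cs^2}$. The centered part of $\sqrt n\,x_j^\top u$ exceeds $s/2$ in absolute value with probability at most $2e^{-s^2/8}$. This proves (2) for $K$ large.

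*The event $\mathcal G$.* With probability $1-e^{-cn}$, $\|y\|\le2B\sqrt n$. We have $\lambda\|\hat\beta\|_1\le F(0)$ and $\|X\hat\beta\|\le2\|y\|$. Lemma 9, applied to the rows of $X$ with $\vartheta=1/10$, gives
$$\tfrac14\sqrt n\|\hat\beta\|\le\sqrt n\|X\hat\beta\|+LF(0)\le Cn.$$

*The residual.* By (1), $\lambda\|\hat\beta\|_1\le2\|\hat r\|\|y\|$. Hence for any $L>0$,
$$\xi^\top y=\xi^\top\hat r+(X^\top\xi)^\top\hat\beta\le(\|\xi\|+2L\|y\|)\|\hat r\|+\|\mathrm{ST}(X^\top\xi,L\lambda)\|\|\hat\beta\|.$$
With probability $1-Ce^{-cn}$, $\xi^\top y\ge\sigma n/2$ and $\|\xi\|\le2\sqrt n$. Given any $\xi$ of norm at most $2\sqrt n$, the entries of $X^\top\xi$ are independent centered Gaussians of variance at most 4. By (4) and Gaussian concentration, a large constant $L$ makes the last term at most $\sigma n/4$ with probability $1-Ce^{-cn}$. Thus $\|\hat r\|\ge c\sqrt n$. ∎

## 4 Sparse logistic regression

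Section 2 did not use strong convexity of the loss, so it also applies to classification. Let $\psi(z)=1/(1+e^{-z})$, and let $\mathbf x_i$ be the rows of $X$.

**Theorem 11 (Logistic regression).** In the Gaussian setting, let $f_i(z)=\log(1+e^{-y_iz})$. Suppose that, given $X$, the labels $y_i\in\{-1,1\}$ are independent with $\mathbb P(y_i=1\mid X)=\psi(\mathbf x_i^\top\beta^*)$. Then all the conclusions of Theorem 10 hold.

*Proof.* Write again $\mu=|\beta_j^*|$.

*Bound (2) when $\mu\ge s/2$.* We have $x_j^\top r^{(0)}=\frac12\sum_iX_{ij}y_i$. By Gaussian integration by parts, its mean is $\beta_j^*\,\mathbb E\psi'(\mathbf x_1^\top\beta^*)$, of magnitude at least $c\mu$. The summands are independent and bounded by $|X_{ij}|$, so the centered sum has bounded sub-Gaussian norm. For $K$ large, $c\mu\ge2\omega$, and so $\mathbb P(j\notin\mathcal W^{(1)})\le2e^{-cs^2}$.

*Bound (2) when $\mu<s/2$.* Given $(y,X_{-j})$, the density of $x_j$ is proportional to
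$$\exp\big(-\tfrac n2\|x\|^2-F(\beta_j^*x+X_{-j}\beta^*_{-j})\big).$$
Integration by parts and $\|\nabla F\|\le\sqrt n$ show that the conditional mean of $\sqrt n\,x_j$ has norm at most $\mu$. The conditional law of $\sqrt n\,x_j$ is 1-strongly log-concave. Under such a law, a 1-Lipschitz function deviates from its mean by $h$ with probability at most $2e^{-h^2/2}$ (Ledoux, 2001, Chapter 5). Taking $h=s/2$ gives (2).

*The event $\mathcal G$.* Write $\beta^*=\|\beta^*\|w$ with $\|w\|=1$, and set $g=\sqrt n\,\mathbf x^\top w$. The vectors $y_i\mathbf x_i$ are i.i.d., and their density with respect to $\mathcal N(0,I/n)$ is
$$2\psi(\mathbf x^\top\beta^*)\ge e^{-B|g|}\ge\alpha\sqrt2\,e^{-g^2/2},\qquad\alpha=e^{-B^2/2}/\sqrt2.$$
The function $\sqrt2e^{-g^2/2}$ is the relative density of $\mathcal N(0,\Sigma/n)$ for $\Sigma=I-ww^\top/2$. The law of $y_i\mathbf x_i$ is therefore a mixture in which this Gaussian has weight $\alpha$.

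With probability $1-e^{-cn}$, at least $\alpha n/2$ rows come from that component. Apply Lemma 9 to them, with $\vartheta=\alpha/10$. Both $\Phi(\hat\beta)\le F(X\hat\beta)$ and $\lambda\|\hat\beta\|_1$ are at most $F(0)=n\log2$. This gives $\|\hat\beta\|\le C\sqrt n$.

*The residual.* Lemma 9, applied to the rows of $X$ at $\pm\hat\beta$, gives $\|X\hat\beta\|_1\le Cn$. At least half of the samples thus have $|\mathbf x_i^\top\hat\beta|\le2C$. For those, $|\hat r_i|=\psi(-y_i\mathbf x_i^\top\hat\beta)\ge c$. ∎

## 5 Lower bounds

We first record two standard facts.

**Lemma 12 (Gaussian conditioning).** Suppose a bounded number of products $Xw$ and $X^\top u$ are observed, each vector being chosen from earlier answers and independent randomness. Let $R$ and $U$ be the spans of the vectors $w$ and $u$. Given this history, $\Pi_{U^\perp}X\Pi_{R^\perp}$ has the law of $\Pi_{U^\perp}\tilde X\Pi_{R^\perp}$, where $\tilde X$ is an independent copy of $X$.

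*Proof.* We use induction on the number of products. The matrix $X-\Pi_{U^\perp}X\Pi_{R^\perp}$ is known from the history. A new product reveals an orthogonal projection of the remaining isotropic Gaussian, and the complementary projection is independent of it. ∎

**Lemma 13 (Uniform counting).** Consider at most $p$ independent random points in $\mathbb R^D$, not necessarily identically distributed. Let $hD\le p^{3/5}$, with $p$ large. With probability at least $1-e^{-\sqrt p}$, the number of points in every intersection of $h$ half-spaces is within $p^{9/10}$ of its expectation.

*Proof.* By Sauer's lemma, these sets cut out at most $(p+1)^{h(D+1)}$ subsets of the points. By symmetrization, the expected maximal deviation is $O(\sqrt{phD\log p})\le p^{9/10}/2$. The bounded difference inequality concludes. ∎

### 5.1 Arbitrary policies

**Definition 14 ($T$-pass scheme).** A $T$-pass scheme receives $y$ and runs in $T+1$ phases separated by $T$ passes. During a phase, it adaptively reads columns of $X$ and obtains up to $\sqrt p$ products $Xw$. In a pass, it chooses up to $\sqrt p$ vectors $u$ and receives $X^\top u$ for each. Computation and randomization are free. The scheme *succeeds* if it outputs a solution, or if the columns it has read contain the support of a solution.

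Algorithm 1 succeeds after $T$ passes, namely those at $r^{(0)},\dots,r^{(T-1)}$. The definition also covers pruning, extrapolated dual points and proximal gradient warm starts.

**Theorem 15.** Consider the model of Theorem 10 or 11, with $p\ge n/B$. Let $T\le\log^*p-\log^*\lambda-C$. A $T$-pass scheme that reads at most $(1-1/B)p$ columns in total succeeds with probability at most $Ce^{-c\sqrt n}$.

*Proof.* The condition on $T$ lets us assume that $p$ is large. We reveal $X\beta^*$ at the start, so that $y$ carries no further information on $X$. Reading column $j$ is the product $Xe_j$, so Lemma 12 applies.

A successful scheme can compute $\hat r$ with at most one more product. Append a pass at the vector so computed. If $U_t$ is the span of the vectors used in the first $t$ passes, success then implies $\hat r\in U_{T+1}$. We show that this is unlikely.

With probability $1-Ce^{-cn}$, we have $\|\hat r\|^2\ge cn$ and $\|X\|^2\le Cp/n$. Let $a_0=C_0\lambda^2$ with $C_0$ large, and $a_t=e^{10a_{t-1}}$. Since $20a_t\le e^{20a_{t-1}}$, we have $\log^*a_t\le t+\log^*\lambda+C$. A large enough constant in the theorem thus ensures $a_{T+1}\le p^{1/10}$. We claim that, with high probability,
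$$\operatorname{dist}(\hat r,U_t)^2\ge n\lambda^2/a_t\qquad(0\le t\le T+1).\tag{5}$$
This holds for $U_0=\{0\}$.

*A new direction violates many constraints.* Condition on the history just before the answers of pass $t$. Let $J$ be the set of unread columns, so $|J|\ge p/B$. Let $R$ be as in Lemma 12, and let the columns of $O$ be an orthonormal basis of $U_t\cap U_{t-1}^\perp$. On an enlarged probability space, Lemma 12 gives
$$\sqrt n\,\Pi_{R^\perp}X^\top O=\Pi_{R^\perp}G,$$
where $G$ is standard Gaussian given the history. Any $u\in U_t$ can be written $u'+\sqrt n\,Oz$ with $u'\in U_{t-1}$, and then
$$(X^\top u)_J\in(Gz)_J+Z,\qquad Z=(X^\top U_{t-1}+R)_J.$$
The subspace $Z$ is determined by the history. The basis vectors of the read columns vanish on $J$, so $\dim Z\le3t\sqrt p$.

Write $a=a_{t-1}$. Fix $z$ with $\|z\|\ge\lambda/(2\sqrt a)$, and fix $z'\in Z$. Each entry of $(Gz)_J+z'$ has magnitude at least $2\lambda$ with probability at least $Q(4\sqrt a)\ge e^{-9a}$.

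Apply Lemma 13, with $h=2$, to the points indexed by $J$ that join a row of $G$ to the corresponding row of a basis of $Z$. With probability $1-e^{-\sqrt p}$, simultaneously for all such $z$ and $z'$, the number of these entries is at least
$$\frac pBe^{-9a}-p^{9/10}\ge\frac p{2B}e^{-9a}.\tag{6}$$
The last inequality uses $e^{10a}\le p^{1/10}$ and $e^a\ge2B$. By a union bound, (6) holds at all $T+1$ passes with probability at least $1-(T+1)e^{-\sqrt p}$.

*Induction.* Assume (5) at $t-1$, and take $u=\Pi_{U_t}\hat r$. Then $\|\hat r-u\|^2+n\|z\|^2\ge n\lambda^2/a$.

If $\|z\|<\lambda/(2\sqrt a)$, then $\|\hat r-u\|^2\ge3n\lambda^2/(4a)$. Otherwise, (6) and $\|X^\top\hat r\|_\infty\le\lambda$ give
$$\frac{Cp}n\|\hat r-u\|^2\ge\|X^\top(\hat r-u)\|^2\ge\frac{\lambda^2p}{2B}e^{-9a}.$$
In both cases $\|\hat r-u\|^2\ge n\lambda^2e^{-10a}$. This proves (5), and so $\hat r\notin U_{T+1}$. ∎

**Corollary 16.** In the setting of Theorem 15, suppose that $\beta^*$ has at most $p/4$ nonzero entries, and that $\eta>0$ and $b\equiv\infty$. With probability at least $1-Ce^{-c\lambda^2}-Ce^{-c\sqrt n}$, Algorithm 1 reads at most $p/2$ columns and satisfies $|T-\ell|\le C$.

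*Proof.* For the number of columns, apply Proposition 7 with $\tau^2=2K$ to the features with $\beta_j^*=0$, then Markov's inequality. The upper bound on $T$ is Theorem 10 or 11. For the lower bound, apply Theorem 15 to the algorithm, aborted before it exceeds $p/2$ columns. ∎

### 5.2 The policy without a margin

We now take $\eta=0$, $\omega=\lambda$ and $b\equiv\infty$. For every $t\ge0$, the set $V_t=\mathcal W^{(t+1)}\setminus\mathcal W^{(t)}$ then consists exactly of the violators of $r^{(t)}$. We consider the Lasso with $\beta^*=0$, $\sigma=1$ and $n/B\le p\le Bn$. In this subsection $\lambda$ is fixed, constants may depend on it, and $n$ is large.

The matrix $\bar X=[X,\ y/\sqrt n]$ has i.i.d. $\mathcal N(0,1/n)$ entries. By the restricted isometry property (Baraniuk et al., 2008), there is $\rho=\rho(B)\in(0,1)$ such that the event
$$\mathcal R=\big\{0.99\|w\|^2\le\|\bar Xw\|^2\le1.01\|w\|^2\text{ for all $w$ with at most $\rho n$ nonzero entries}\big\}$$
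has probability at least $1-Ce^{-cn}$. Put $\lambda_0=25/\sqrt\rho$ and $\varepsilon_t=\|\delta^{(t)}\|/\sqrt n$.

**Lemma 17.** If $\lambda\ge\lambda_0$, then on $\mathcal R$, for all $t\ge0$:

1. $\|v^{(t)}\|/2\le\|\delta^{(t)}\|\le3\|v^{(t)}\|$,
2. $\varepsilon_t\le2^{1-t}$ and $\|r^{(t)}\|\ge\sqrt n/2$,
3. the projection of $\delta^{(t)}$ on $\operatorname{span}(r^{(0)},\dots,r^{(t)})$ has norm at most $\|\delta^{(t)}\|/4$.

*Proof.* Let $k=\lfloor\rho n/3\rfloor$, so that $\lambda\sqrt k>12\sqrt n$. For $|J|\le k$ we have $\|X_J\|\le2$. Since $\|r^{(t)}\|\le\|y\|\le2\sqrt n$, it follows that $|V_t|<k$. We prove the claims by induction, together with $|\mathcal W^{(t)}|\le k$.

Let $w$ be the part of $\beta^{(t+1)}$ supported on $V_t$. Let $H$ be the span of $y$ and the columns in $\mathcal W^{(t)}$. It contains $r^{(0)},\dots,r^{(t)}$ and $\delta^{(t)}+Xw$. On $\mathcal R$, therefore,
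$$\operatorname{dist}(\delta^{(t)},H)^2\ge0.99\|w\|^2,\qquad\|r^{(t)}\|^2\ge0.99\,n.$$
By Lasso duality, $r^{(t)}$ and $r^{(t+1)}$ are the projections of $y$ and $y-Xw$ on the convex set $\{u:\|X_{\mathcal W^{(t)}}^\top u\|_\infty\le\lambda\}$. Hence $\|\delta^{(t)}\|^2\le1.01\|w\|^2$, and claim 3 follows.

Proposition 2 gives $\|\delta^{(t)}\|^2\le2\|v^{(t)}\|\|w\|\le3\|v^{(t)}\|\|\delta^{(t)}\|$. On $V_t$ we have $v_j^{(t)}\le|x_j^\top\delta^{(t)}|$, so $\|v^{(t)}\|\le2\|\delta^{(t)}\|$. This is claim 1.

For $t\ge1$ we also have $v_j^{(t)}\le|x_j^\top\delta^{(t-1)}|$ on $V_t$. Here $\delta^{(t-1)}=Xd$ with $d$ supported on $\mathcal W^{(t)}$, which is disjoint from $V_t$. On $\mathcal R$, this gives $\|v^{(t)}\|\le0.01\|d\|\le\|\delta^{(t-1)}\|/6$. Thus $\varepsilon_t\le\varepsilon_{t-1}/2$, and $\varepsilon_0\le2$ by Proposition 2. This completes claim 2.

Finally, every $j\in\mathcal W^{(t+1)}$ satisfies $\lambda<|x_j^\top y|+\sum_{s<t}|x_j^\top\delta^{(s)}|$. If there were $k$ such features, the triangle inequality would give $\lambda\sqrt k\le2(2+4)\sqrt n$, a contradiction. ∎

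**Theorem 18.** Fix $\lambda\ge\lambda_0$ and $\gamma\in(0,1)$. There is $C=C(B,\lambda,\gamma)$ such that, for $n$ large, with probability at least $1-\gamma$,
$$\Big|T-\frac{\log\log p}{\log(3/2)}\Big|\le C.$$

*Proof.* *Upper bound.* Take fixed vectors $r,\delta$ with $\|r\|\ge\sqrt n/2$, $\|\delta\|\le\epsilon\sqrt n$ and $|r^\top\delta|\le\|r\|\|\delta\|/4$. Let $x\sim\mathcal N(0,I/n)$ and $D=x^\top\delta$. Given $D$, the density of $x^\top r$ is at most 1. The event $|x^\top r|\le\lambda<|x^\top r+D|$ thus has conditional probability at most $2|D|$, and on it the violation is at most $|D|$.

By Lemmas 3 and 17, we can apply this to each $x_j$, conditionally on the run without $j$. With claim 1 of Lemma 17, we get
$$\mathbb E\big[\varepsilon_{t+1}^2\mathbf 1\{\mathcal R,\varepsilon_t\le\epsilon\}\big]\le36B\epsilon^3,\qquad\mathbb P(\mathcal R,\ \varepsilon_t\le\epsilon,\ v^{(t+1)}\ne0)\le2p\epsilon.\tag{7}$$

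Choose $M\ge1$ with $48B/M^2\le\gamma/2$. Set $\epsilon_0=2^{1-m}$ and $\epsilon_{k+1}=M2^k\epsilon_k^{3/2}$. By Lemma 17, (7) and Markov's inequality, $\varepsilon_{m+k}\le\epsilon_k$ for all $k$ on $\mathcal R$, outside an event of probability $\gamma/2$. Solving the recursion gives
$$\log(1/\epsilon_k)\ge(3/2)^k\big(\log(1/\epsilon_0)-2\log M-4\log2\big)\ge2(3/2)^k$$
for a large constant $m$. At $k=\lceil\log_{3/2}\log p\rceil$ we have $\epsilon_k\le p^{-2}$. By (7), $T\le m+k+1$ outside a further event of probability $2/p$.

*Lower bound: Gaussian coordinates.* Let $N=\lceil\log p\rceil$. Obtain orthonormal vectors $q_0,\dots,q_N$ from $r^{(0)},\dots,r^{(N)}$ by Gram–Schmidt, completing by a fixed rule if a residual brings no new direction. Set $g_{jt}=\sqrt n\,x_j^\top q_t$ if $j\notin\mathcal W^{(t)}$. Otherwise, let $g_{jt}$ be a fresh standard Gaussian.

The set $\mathcal W^{(t)}$ and the vector $q_t$ are determined by $y$, the earlier passes and the columns in $\mathcal W^{(t)}$. By Lemma 12, the vectors $g_j=(g_{j0},\dots,g_{jN})$ are i.i.d. standard Gaussian. From now on we work on $\mathcal R$ and on the event of Lemma 13 for these points, with $h=2N+2$.

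Let $a_s$ be the coordinate vector of $r^{(s)}/\sqrt n$ in this basis. By induction, if $|g_j^\top a_s|\le\lambda$ for all $s\le t$, then $j\notin\mathcal W^{(t+1)}$ and $x_j^\top r^{(t+1)}=g_j^\top a_{t+1}$.

*Lower bound: a region of late violators.* Suppose $t<N$ and $\varepsilon_0,\dots,\varepsilon_t>0$. Put $d_s=(a_{s+1}-a_s)/\varepsilon_s$ and
$$\mathcal K_t=\big\{g:\ 0\le g^\top d_s\le1\ \ (s<t),\quad2\le g^\top d_t\le3,\quad\lambda-\varepsilon_t\le g^\top a_t\le\lambda\big\}.$$
On $\mathcal K_t$, we have $0\le\lambda-4\le g^\top a_s\le\lambda$ for $s\le t$, and $g^\top a_{t+1}\ge\lambda+\varepsilon_t$. So $g_j\in\mathcal K_t$ implies $v_j^{(t+1)}\ge\varepsilon_t$.

The set $\mathcal K_t$ constrains only the coordinates $0,\dots,t+1$. On these, the map $g\mapsto(g^\top a_0,g^\top d_0,\dots,g^\top d_t)$ is triangular, with nonzero determinant of magnitude at most 2. Replacing $a_0$ by $a_t$ does not change the determinant. Hence $\mathcal K_t$ has volume at least $\varepsilon_t/2$ in $\mathbb R^{t+2}$.

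For $g\in\mathcal K_t$, let $\Gamma_s$ be the squared norm of its coordinates $0,\dots,s$. Then $\Gamma_0\le4\lambda^2$, and claim 3 of Lemma 17 gives
$$\Gamma_{s+1}-\Gamma_s\le\tfrac{16}{15}\big(3+\tfrac14\sqrt{\Gamma_s}\big)^2\le20+\tfrac2{15}\Gamma_s.$$
Thus $\Gamma_{t+1}\le C(6/5)^t$, and the Gaussian measure of $\mathcal K_t$ is at least $\pi_t=\varepsilon_t\exp(-C(6/5)^t)$.

*Lower bound: recursion.* Lemma 13 is uniform over polyhedra, so it applies although $\mathcal K_t$ is random. If $\pi_t\ge2p^{-1/10}$, at least $p\pi_t/2$ of the $g_j$ lie in $\mathcal K_t$. Claim 1 of Lemma 17 then gives $\varepsilon_{t+1}^2\ge\pi_t\varepsilon_t^2/(8B)$, that is,
$$\log(1/\varepsilon_{t+1})\le\tfrac32\log(1/\varepsilon_t)+C(6/5)^t.$$
Counting the points with $g_j^\top a_0\ge\lambda+1$ gives $\varepsilon_0\ge c$ in the same way.

Since $6/5<3/2$, induction yields $\log(1/\varepsilon_t)\le C(3/2)^t$ and $\log(1/\pi_t)\le C(3/2)^t$. The condition on $\pi_t$ therefore persists up to $t=\log_{3/2}\log p-C$. Until then $\varepsilon_t>0$, so $v^{(t)}\ne0$ and the algorithm has not stopped. ∎

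On this same model, Theorem 10 shows that any fixed margin $\eta>0$ brings the number of rounds down to at most $\log^*p+O(1)$.

## Conclusion

For the Lasso and logistic regression with independent Gaussian features, $\log^*p-\log^*\lambda+O(1)$ rounds suffice, and no working set method that leaves a fixed fraction of the columns unread is faster. Admitting nearly violated constraints attains this number, while admitting exactly the violated ones can take order $\log\log p$ rounds. We have not optimized the additive constants, which may dominate $\log^*p$ at practical sizes. Our upper bounds assume exact subproblem solutions and nested working sets. Pruning and correlated designs remain open.
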